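\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\diam}{\mathrm{diam}(\mathtt{G})}
\newcommand{\Grad}{\mathtt{Grad}}
\newcommand{\Jac}{\mathtt{Jac}}
\newcommand{\zz}{^{\top}}
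\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nb}[1]{\|#1\|_{\cB}}

\begin{document}

\title{An Optimal Method for Decentralized Generalized Orthogonality Constraints without Positive Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth optimization over a network under the constraint $X\zz MX=I_p$, where the objective and the matrix $M$ are both sums of private terms. The existing convergence theorem, due to Wang, Xiao and Liu, needs $M$ to be positive definite, and its bound grows like a high power of the condition number $\kappa$ of $M$. We remove this hypothesis and determine the optimal dependence on $\kappa$. For every symmetric $M$, possibly singular or indefinite, our algorithm finds an $\epsilon$-stationary point with $\cO(\epsilon^{-2})$ gradient evaluations and $\cO(\epsilon^{-2}\min\{\kappa^{1/4},\epsilon^{-1/2}\})$ network summations, where $\kappa=\infty$ unless $M$ is positive definite. It tracks the constraint Jacobian more often than the gradient and works in a metric adapted to the size of the iterate. We prove matching lower bounds for zero-respecting algorithms on every connected network. In particular, the worst-case number of communication rounds over all $M$ is of order $\epsilon^{-5/2}$ times the network diameter.
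\end{abstract}

\section{Introduction}

When the samples of a statistical problem are spread over a network, so are the covariance matrices formed from them. These matrices often enter the constraints as well as the objective, and they are often ill-conditioned or singular. We consider $d$ agents that cooperate to solve
\begin{equation}\label{opt:main}
\min_{X\in\bR^{n\times p}}\ f(X):=\sum_{i=1}^d f_i(X)
\qquad\text{s.t.}\qquad \sum_{i=1}^d X\zz M_iX=I_p .
\end{equation}
Only agent $i$ knows the continuously differentiable function $f_i$ and the symmetric matrix $M_i$. We write $M:=\sum_iM_i$ and denote the feasible set by $\cS$. No definiteness is required of $M$, so $\cS$ may be unbounded. Our standing assumption is the following.

\begin{assumption}\label{asp:function}
A point $X^{(0)}\in\cS$ is given, and there are constants $\sigma,L,G,\Delta>0$ and $\omega\ge1$ with the following properties.
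\begin{enumerate}
\item $\|M\|_2\le\sigma$, and $\nabla f$ is $L$-Lipschitz on $\cU:=\{X\mid \mathrm{dist}(X,\cS)\le\sigma^{-1/2}\}$.
\item If $X\in\cS$ and $f(X)\le f(X^{(0)})$, then $f(X)\ge f(X^{(0)})-\Delta$ and $\|\nabla f(X)\|_2\le G$.
\item For each $i$, $\|M_i\|_2\le\omega\sigma$ and $\nabla f_i$ is $\omega L$-Lipschitz on $\cU$.
\end{enumerate}
\end{assumption}

The constant $\omega$ will appear only inside a logarithm. In the setting of Wang, Xiao and Liu \cite{WXL}, where $M\succ0$ and each $\nabla f_i$ is locally Lipschitz, such constants exist by compactness. They also exist for every symmetric $M$ with $\cS\ne\emptyset$ if each $\nabla f_i$ is globally Lipschitz and $f$ is bounded below: take $\Delta\ge f(X^{(0)})-\inf f$ and $G=\sqrt{2L\Delta}$. The next example is of a third kind.

\paragraph{Canonical Correlation Analysis (CCA) with Rank-Deficient Data}
Let agent $i$ hold two views $A_i,B_i$ of its samples. CCA is problem \eqref{opt:main} with $M_i=\mathrm{diag}(A_iA_i\zz,B_iB_i\zz)$ and $f_i(X)=-\frac12\mathrm{tr}(X\zz\Sigma_iX)$, where $\Sigma_i=[A_i;B_i][A_i;B_i]\zz$. The matrix $M$ is singular if one view has more features than there are samples, or if some feature vanishes on all samples. Nevertheless $0\preceq\sum_i\Sigma_i\preceq2M$, so Assumption \ref{asp:function} holds with $L=2\sigma$, $G=2\sqrt\sigma$, $\Delta=p$ and $\omega=1$.

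\subsection{Related Works}

Let $\mu:=\max\{\lambda_{\min}(M),0\}$ and $\kappa:=\sigma/\mu\in[1,\infty]$. Let $1-\lambda$ be the spectral gap of the network. To compare rates, we call an instance \emph{normalized} if $\sigma=L=G=\Delta=\|X^{(0)}\|_2=1$.

The closest work is \cite{WXL}, which introduced problem \eqref{opt:main} and the idea of tracking both the gradient and the constraint Jacobian. Its main result \cite[Theorem 4.9]{WXL} shows that, if $M\succ0$, the algorithm CDADT drives the Riemannian gradient below $\epsilon$ in $\cO(\eta^{-1}\mu^{-2}\epsilon^{-2})$ rounds, where $\eta$ is the stepsize. For $\|M\|_2=1$, fixed local Lipschitz constants and $\lambda\ge1/2$, the conditions of that theorem force a penalty parameter $\beta\gtrsim\kappa^{5/2}$ and $\eta^{-1}\gtrsim\beta^2(1-\lambda)^{-3}$. The resulting bound is thus no smaller than order $\kappa^7(1-\lambda)^{-3}\epsilon^{-2}$. We know of no better bound for \eqref{opt:main}. Decentralized methods for the Stiefel manifold, from \cite{CGHS,WL} to the recent \cite{LH1,LH2}, assume that all agents know the constraint.

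In the centralized setting, a retraction-free method for $M\succ0$ is analyzed in \cite{VAGA}. Jiang, Liu and Xiao \cite{JLX} treat singular $M\succeq0$ by a penalty function that is exact near a given feasible point, with a threshold depending on that point and on the smallest positive eigenvalue of $M$. Indefinite and more general quadratic constraints are studied in \cite{TS,ZLXT,PG}. Even in this setting, we are not aware of a complexity bound for gradients and products with $M$ that is uniform over symmetric matrices of bounded norm and attains exact feasibility.

On the side of lower bounds, $\Omega(\epsilon^{-2})$ gradients are necessary without constraints \cite{CDHS}, and a network multiplies the number of rounds by its diameter or by $(1-\lambda)^{-1/2}$ \cite{SH,LD}. Condition numbers of \emph{affine} constraints enter the lower bounds of \cite{LLX} for nonconvex problems and of \cite{YRKDGK} for decentralized convex problems.

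\subsection{Contributions}

We propose the sliding double tracking method (SDT) and prove that it works for every symmetric $M$ (Theorem \ref{thm:global}). On normalized instances, it reaches a Karush--Kuhn--Tucker (KKT) residual of $\epsilon$ after $\cO(\epsilon^{-2})$ gradient evaluations per agent and
\begin{equation}\label{eq:rate}
\cO\big(\epsilon^{-2}\min\{\kappa^{1/4},\,\epsilon^{-1/2}\}\big)
\end{equation}
summations of $n\times p$ matrices over the network. The hidden constants are absolute, and the method needs neither $\mu$ nor $\Delta$. A summation takes $\cO(\diam)$ rounds on a spanning tree of the network $\mathtt G$, or $\cO((1-\lambda)^{-1/2})$ gossip rounds up to a logarithm. In the setting and the stationarity measure of \cite{WXL}, the factor $\kappa^7(1-\lambda)^{-3}$ drops to $\kappa^{9/4}(1-\lambda)^{-1/2}$, up to a logarithm independent of $\epsilon$ (Corollary \ref{cor:rate}).

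We then show that \eqref{eq:rate} is optimal for the KKT residual among zero-respecting algorithms, on every connected network and already for $p=1$ (Theorem \ref{thm:lower}). So the cost of ill-conditioning grows like $\kappa^{1/4}$ and stops growing at $\kappa\asymp\epsilon^{-2}$.

\subsection{Organization}

Section \ref{sec:pre} fixes the setting. Section \ref{sec:alg} derives the algorithm, and Section \ref{sec:conv} analyzes it. The lower bound is proved in Section \ref{sec:lower}, and Section \ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

This section collects our notation, the communication model and the notion of stationarity.

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Distances and Lipschitz constants refer to $\|\cdot\|$. We put $\ip{A,B}=\mathrm{tr}(A\zz B)$, $\sym(A)=(A+A\zz)/2$ and $[d]=\{1,\dots,d\}$. Recall that $\|AB\|_*\le\|A\|\|B\|$ and $|\ip{A,B}|\le\|A\|_2\|B\|_*$. The symbol $\cO(\cdot)$ hides only absolute constants from now on. We define
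\[
C(X):=X\zz MX-I_p,\qquad \cP(X):=X(I_p+C(X))^{-1/2}\in\cS ,
\]
the latter whenever $X\zz MX\succ0$. For symmetric $A$ with $\|A\|\le1/2$, diagonalization gives
\begin{equation}\label{eq:sqrt}
\|(I_p+A)^{\pm1/2}-I_p\|\le\|A\|,\qquad \|(I_p+A)^{-1/2}-I_p+A/2\|_*\le\|A\|^2 .
\end{equation}

\subsection{Network Setting}

The agents are the vertices of an undirected graph $\mathtt G$. In one round, each agent may send one $n\times p$ matrix to its neighbors.

\begin{assumption}\label{asp:network}
The graph $\mathtt G$ is connected. It carries a symmetric mixing matrix $W$ that vanishes at distinct nonadjacent pairs and satisfies $W\mathbf 1=\mathbf 1$ and $\lambda:=\|W-\mathbf 1\mathbf 1\zz/d\|_2<1$.
\end{assumption}

We treat two protocols. In the \emph{gossip protocol}, which is the model of \cite{WXL}, a round is a multiplication by $W$. In the \emph{tree protocol}, the agents use a fixed breadth-first spanning tree, along which they compute and broadcast an exact sum in at most $2\diam$ rounds.

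\subsection{Stationarity}

The Riemannian gradient used in \cite{WXL} is $\grad f(X)=M^{-1}\nabla f(X)-X\sym(X\zz\nabla f(X))$. Since it is undefined for singular $M$, we work with the KKT residual
\[
\res(X):=\min_{\Lambda=\Lambda\zz}\|\nabla f(X)-MX\Lambda\| .
\]

\begin{definition}
A point $X$ is $(\epsilon,\delta)$-stationary if $\res(X)\le\epsilon$ and $\|C(X)\|\le\delta$. It is $\epsilon$-stationary if it is $(\epsilon,\epsilon)$-stationary.
\end{definition}

\begin{lemma}\label{le:measure}
If $M\succ0$ and $X\in\cS$, then $\|\grad f(X)\|\le\res(X)/\mu$.
\end{lemma}

\begin{proof}
Let $E=\nabla f(X)-MX\Lambda$ with $\Lambda$ symmetric. The matrix $Q=M^{1/2}X$ has orthonormal columns, so $\Pi(Z)=Z-Q\,\sym(Q\zz Z)$ is an orthogonal projection. The claim follows from $\grad f(X)=M^{-1}E-X\sym(X\zz E)=M^{-1/2}\Pi(M^{-1/2}E)$.
\end{proof}

\section{Algorithm Development}\label{sec:alg}

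We first build a local model of $f\circ\cP$ whose accuracy does not involve $\mu$. We then explain how the agents evaluate it and state the algorithm.

\subsection{Quadratic Approximation}

Let $\theta\in(0,1/100]$ be a small absolute constant, to be fixed in Section \ref{sec:conv}. To a point $X$ we attach a scale, a step radius and a tolerance:
\begin{equation}\label{eq:param}
r:=\max\Big\{\|X\|_2,\ \frac GL,\ \sigma^{-1/2}\Big\},\qquad
s:=\theta\min\Big\{\frac\epsilon L,\ \frac1{\sigma r}\Big\},\qquad
\tau:=\frac{\theta s}{r^2}.
\end{equation}
Given estimates $U\approx\nabla f(X)$ and $V\approx MX$, we take the familiar multiplier $S:=\sym(X\zz U)$ (see \cite{GLY,WXL}) and define
\begin{align}
q(D)&:=\ip{U-VS,D}-\tfrac12\ip{D,MDS},\label{eq:q}\\
\cB(D)&:=D+r^2V\sym(V\zz D),\qquad \nb D^2:=\ip{D,\cB(D)}=\|D\|^2+r^2\|\sym(V\zz D)\|^2.\label{eq:B}
\end{align}
The operator $\cB$ is self-adjoint and positive definite. Its inverse is $\cB^{-1}(Z)=Z-r^2V\Theta$, where $\Theta$ solves the $p\times p$ Lyapunov equation $\Theta+r^2\sym(V\zz V\Theta)=\sym(V\zz Z)$. Applying it needs no communication.

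The weight $r^2$ is chosen because removing a constraint violation of size $c$ by $\cP$ moves the point by about $rc$. (A factor of order $\|X\|^2$ also occurs in the penalty threshold of \cite{JLX}.) We shall see that $q$ predicts the change of $f\circ\cP$ up to $\cO(Ls^2)$ on the ball $\nb D\le s$. All the ill-conditioning then sits in the quadratic term of $q$, which can be handled without new gradients of $f$, as in gradient sliding \cite{Lan}.

\subsection{Double Tracking Strategy}\label{sec:track}

Following \cite{WXL}, we maintain two trackers. Given a common point $Z$ and a tolerance $\tau'>0$, the calls $\Grad(Z;\tau')$ and $\Jac(Z;\tau')$ return \emph{the same} matrix to all agents, within distance $\tau'$ of $\nabla f(Z)$ and of $MZ$, respectively. In the tree protocol they return the exact sums.

In the gossip protocol we mix increments, as in dynamic average consensus \cite{ZM}, and use the folklore fact that a sum of integers can be recovered exactly by rounding. Let $A_i$ be $\nabla f_i(Z)$ or $M_iZ$. For each tracker, agent $i$ stores a matrix $\hat A_i$, initially zero, and the sum $\hat A=\sum_j\hat A_j$. A call proceeds as follows, with $h:=\tau'/(d\sqrt{np})$.
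\begin{enumerate}
\item Agent $i$ rounds $(A_i-\hat A_i)/h$ to a nearest integer matrix $Q_i$.
\item The agents run Chebyshev-accelerated gossip \cite{SBBLM} until each knows $Q=\sum_jQ_j$ with entrywise error below $1/2$. Rounding then gives $Q$ exactly.
\item They replace $\hat A_i$ by $\hat A_i+hQ_i$ and $\hat A$ by $\hat A+hQ$, and return $\hat A$.
\end{enumerate}

\subsection{Algorithm Description}

All agents receive identical tracker outputs, so they hold identical iterates and take identical decisions. One iteration maps $X=X^{(k)}$ to $X^+=X^{(k+1)}$ in three steps.

\paragraph{Step 1: Building the Model.}
Compute $r,s,\tau$ by \eqref{eq:param}, and set $U=\Grad(X;Ls)$, $V=\Jac(X;\tau)$, $S=\sym(X\zz U)$ and
\begin{equation}\label{eq:m}
m:=1+\Big\lfloor\sqrt{2\sigma\|S\|_2\,s/\epsilon}\Big\rfloor,\qquad \eta:=\frac{2s}{\epsilon m^2}.
\end{equation}

\paragraph{Step 2: Sliding.}
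Start from $Z_0=P_0=0$ and, for $t=0,\dots,m-1$, compute
\begin{equation}\label{eq:inner}
V_t=\Jac(X+Z_t;\tau),\qquad P_{t+1}=P_t-\eta\,\cB^{-1}(U-V_tS),\qquad Z_{t+1}=Z_t+P_{t+1}.
\end{equation}
Stop as soon as some $t\in[m]$ satisfies $\nb{P_t}\ge s/m$. In that case we speak of a \emph{descent iteration} and set
\begin{equation}\label{eq:descentD}
D:=\pm\frac{s}{m\nb{P_t}}\Big(Z_t-\frac12P_t\Big),\quad\text{with the sign chosen so that }\ip{U-VS,D}\le0 .
\end{equation}
If there is no such $t$, the iteration is \emph{final} and $D:=\frac1m\sum_{t=0}^{m-1}Z_t$. This step is a preconditioned heavy-ball loop with momentum one. Restarting such a loop when it has moved far and averaging it otherwise is an idea from unconstrained optimization \cite{LL,MT}.

\paragraph{Step 3: Normalizing.}
Let $\tilde\tau:=\tau$ in a descent iteration and $\tilde\tau:=\min\{\tau,\delta/(4r)\}$ in the final one. Set
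\begin{equation}\label{eq:normalize}
Y=X+D,\qquad \tilde C=\sym\big(Y\zz\Jac(Y;\tilde\tau)\big)-I_p,\qquad T=(I_p+\tilde C)^{-1/2},\qquad X^+=YT .
\end{equation}

\begin{algorithm}[ht]
\caption{Sliding double tracking (SDT), run by every agent.}\label{alg:SDT}
\KwIn{$X^{(0)}$, tolerances $\epsilon,\delta>0$, constants $\sigma,L,G$.}
\For{$k=0,1,2,\dots$}{
Build the model at $X^{(k)}$ by Step 1.\;
Compute $D$ by Step 2.\;
Compute $X^{(k+1)}$ by Step 3.\;
\lIf{the iteration is final}{\Return $X_{\mathrm{out}}=X^{(k+1)}$}
}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We analyze one iteration under the hypothesis
\begin{equation}\label{eq:inv}
\|C(X)\|\le s/r\qquad\text{and}\qquad f(\cP(X))\le f(X^{(0)}),
\end{equation}
which is verified by induction in Section \ref{sec:global}. Assumptions \ref{asp:function} and \ref{asp:network} are in force throughout. Until $\theta$ is fixed, the constants in $\cO(\cdot)$ do not depend on it. We use the following consequences of \eqref{eq:param} without further mention:
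\[
Ls\le\theta\epsilon,\qquad \sigma rs\le\theta,\qquad s\le\theta\sigma^{-1/2}\le\theta r,\qquad G\le Lr .
\]

\subsection{Tracking Errors}

We begin with the accuracy and the cost of a tracker call.

\begin{lemma}\label{le:track}
Suppose the agents know a bound $B\ge\max_i\|A_i-\hat A_i\|$. Then a gossip call with tolerance $\tau'$ takes $\cO\big((1-\lambda)^{-1/2}\log(dnp(2+B/\tau'))\big)$ rounds. Afterwards $\|\hat A_i-A_i\|\le\tau'/(2d)$ for all $i$, and hence $\|\hat A-\sum_iA_i\|\le\tau'$.
\end{lemma}

\begin{proof}
After the update, each entry of $\hat A_i-A_i$ is at most $h/2$ in absolute value, which gives the error bounds. If $\lambda=0$, one round is exact. Otherwise let $\pi_t(x)=\mathsf T_t(x/\lambda)/\mathsf T_t(1/\lambda)$, where $\mathsf T_t$ is the Chebyshev polynomial of degree $t$. Applying $\pi_t(W)$ takes $t$ rounds, and
\[
\|\pi_t(W)-\mathbf 1\mathbf 1\zz/d\|_2\le1/\mathsf T_t(1/\lambda)\le2(1+\sqrt{1-\lambda})^{-t}.
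\]
The entries of $Q_i$ are bounded by $B/h+1/2$. After multiplying its result by $d$, each agent therefore knows $Q$ with entrywise error at most $2d^{3/2}(B/h+1/2)(1+\sqrt{1-\lambda})^{-t}$. This is below $1/2$ for a $t$ of the stated order.
\end{proof}

Next we bound the effect of the tracking errors on the inner loop.

\begin{lemma}\label{le:basic}
Under \eqref{eq:inv}, we have
\[
\|\cP(X)-X\|\le s,\qquad \|U\|_2\le G+2Ls\le2Lr,\qquad \|S\|_2\le\|X\zz U\|_2\le2Lr^2 .
\]
Moreover, in \eqref{eq:inner} we have $U-V_tS=\nabla q(Z_t)+E_t$ with $\|E_t\|\le\theta\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:sqrt}, $\|\cP(X)-X\|\le r\|C(X)\|\le s$. Thus $X\in\cU$ and $\|U-\nabla f(\cP(X))\|\le2Ls$. Since $\|\nabla f(\cP(X))\|_2\le G$, the bounds on $U$ and $S$ follow. Finally, $\nabla q(Z)=U-VS-MZS$, so $E_t=(V+MZ_t-V_t)S$ and $\|E_t\|\le2\tau\cdot2Lr^2=4\theta Ls\le\theta\epsilon$.
\end{proof}

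\subsection{Boundedness of Steps}

The inner loop either decreases $q$ or finds an almost critical point of $q$. In both cases it stays in a ball of radius $s$.

\begin{lemma}\label{le:inner}
Under \eqref{eq:inv}, we have $\nb D\le s$, and $\nb{Z_t}\le s$ for every $Z_t$ passed to $\Jac$. Furthermore, the following statements hold.
\begin{enumerate}
\item In a descent iteration, $q(D)\le-\epsilon s/8$.
\item In the final iteration, $\nabla q(D)=\cB(\Xi)-\bar E$ with $\nb\Xi\le\epsilon/2$ and $\|\bar E\|\le\theta\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
A matrix $Z_t$ passed to $\Jac$ is a sum of fewer than $m$ matrices $P_j$ with $\nb{P_j}<s/m$, so $\nb{Z_t}\le s$.

Consider a descent iteration that stops at $t$. Put $D_j=Z_j-P_j/2$, so that $D_0=0$ and $D_{j+1}=Z_j+P_{j+1}/2$. We use the energy identity of the St\"ormer--Verlet scheme. Expanding $q$ about $Z_j$ gives
\[
q(D_{j+1})-q(D_j)=\tfrac12\ip{\nabla q(Z_j),P_{j+1}+P_j}-\tfrac18\ip{P_{j+1},MP_{j+1}S}+\tfrac18\ip{P_j,MP_jS}.
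\]
Substituting $\nabla q(Z_j)=-\cB(P_{j+1}-P_j)/\eta-E_j$ and summing over $j<t$, we obtain
\[
q(D_t)=-\frac{\nb{P_t}^2}{2\eta}-\frac18\ip{P_t,MP_tS}-\frac12\sum_{j<t}\ip{E_j,P_{j+1}+P_j}
\le-\frac{3\nb{P_t}^2}{8\eta}+\theta\epsilon m\nb{P_t}.
\]
Here we used $\eta\sigma\|S\|_2\le1$, which follows from \eqref{eq:m}, and $\nb{P_j}\le\nb{P_t}$ for $j\le t$. With $\alpha=s/(m\nb{P_t})\in(0,1]$, this yields
\[
\alpha^2q(D_t)\le-\tfrac3{16}\epsilon s+\alpha\theta\epsilon s\le-\epsilon s/8 .
\]
The quadratic part of $q$ at $D=\pm\alpha D_t$ is $\alpha^2$ times its value at $D_t$. By the choice of sign, the linear part equals $-\alpha|\ip{U-VS,D_t}|\le\alpha^2\ip{U-VS,D_t}$. Hence $q(D)\le\alpha^2q(D_t)$. Also $\nb{D_t}\le m\nb{P_t}$, so $\nb D\le s$.

In the final iteration, $\nb D\le s$ by convexity. Since $\nabla q$ is affine, summing \eqref{eq:inner} gives $P_m=-\eta m\,\cB^{-1}(\nabla q(D)+\bar E)$, where $\bar E$ is the mean of $E_0,\dots,E_{m-1}$. Take $\Xi=-P_m/(\eta m)$. Then $\nb\Xi\le s/(\eta m^2)=\epsilon/2$.
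\end{proof}

We now show that Step 3 is well defined, is short, and restores near feasibility. Let $r^+,s^+$ be the parameters \eqref{eq:param} at $X^+$.

\begin{lemma}\label{le:feas}
Under \eqref{eq:inv}, we have
\[
\|C(Y)\|\le4s/r,\qquad\|\tilde C\|\le5s/r,\qquad\|X^+-X\|\le11s,\qquad\|C(X^+)\|\le4r\tilde\tau\le4\theta s/r .
\]
Moreover, $r^+/r$ and $s^+/s$ lie in $[1/2,2]$, and $\|C(X^+)\|\le s^+/r^+$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:CY}
C(Y)=C(X)+2\,\sym(X\zz MD)+D\zz MD .
\end{equation}
The bound $\nb D\le s$ gives $\|D\|\le s$ and $\|\sym(V\zz D)\|\le s/r$. Hence
\[
\|C(Y)\|\le s/r+2(s/r+\tau s)+\sigma s^2\le(3+2\theta^2+\theta)s/r\le4s/r .
\]
Since $\|Y\|_2\le2r$, we get $\|\tilde C-C(Y)\|\le2r\tilde\tau\le2\theta s/r$, and thus $\|\tilde C\|\le5s/r\le1/2$. So $T$ exists, $\|T\|_2^2\le2$, and \eqref{eq:sqrt} gives $\|X^+-X\|\le s+2r\|\tilde C\|\le11s$. From $T(I_p+\tilde C)T=I_p$ we obtain
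\begin{equation}\label{eq:Cplus}
C(X^+)=T(C(Y)-\tilde C)T ,
\end{equation}
whence $\|C(X^+)\|\le4r\tilde\tau$. Finally, $|r^+-r|\le11s\le r/2$. This bounds both ratios and gives $s^+/r^+\ge s/(4r)\ge4\theta s/r$.
\end{proof}

Write $\cP(X)=XT_0$ and $\cP(X^+)=YT_1$, where $T_0=(I_p+C(X))^{-1/2}$ and $T_1=T(I_p+C(X^+))^{-1/2}$. By Lemma \ref{le:feas} and \eqref{eq:sqrt},
\begin{equation}\label{eq:T}
\|\hat T^{\pm1}-I_p\|=\cO(s/r)\qquad\text{for }\hat T\in\{T_0,T,T_1\}.
\end{equation}
Thus $X$, $X^+$ and $\cP(X^+)$ lie in a ball of radius $\cO(s)=\cO(\theta\sigma^{-1/2})$ around $\cP(X)$. We take $\theta$ so small that this ball is contained in $\cU$.

\subsection{Sufficient Descent}

The next two results transfer the alternatives of Lemma \ref{le:inner} from $q$ to $f$.

\begin{proposition}\label{prop:descent}
Suppose \eqref{eq:inv} holds and $\theta$ is below a suitable absolute constant. Then a descent iteration satisfies $f(\cP(X^+))\le f(\cP(X))-\epsilon s/16$.
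\end{proposition}

\begin{proof}
Write $A\equiv B$ if $\|A-B\|_*=\cO(s^2/r^2)$. A product of two matrices of Frobenius norm $\cO(s/r)$ is $\equiv0$. So \eqref{eq:Cplus} gives $C(X^+)\equiv C(Y)-\tilde C$, and \eqref{eq:sqrt} gives
\begin{equation}\label{eq:expand}
T_0\equiv I_p-\tfrac12C(X),\qquad T_1\equiv I_p-\tfrac12\tilde C-\tfrac12C(X^+)\equiv I_p-\tfrac12C(Y).
\end{equation}
We expand $f$ to first order about $X$ and use $\|U-\nabla f(X)\|\le Ls$ to get
\begin{align*}
f(\cP(X^+))-f(\cP(X))&=\ip{U,YT_1-XT_0}+\cO(Ls^2)\\
&=\ip{U,D}+\ip{X\zz U,T_1-T_0}+\ip{U,D(T_1-I_p)}+\cO(Ls^2).
\end{align*}
By Lemma \ref{le:basic} and \eqref{eq:T}, the third term is bounded by $\|U\|_2\|D\|\|T_1-I_p\|=\cO(Ls^2)$. Since $\|X\zz U\|_2\le2Lr^2$, equations \eqref{eq:expand} and \eqref{eq:CY} show that the second term equals
\[
-\tfrac12\ip{S,C(Y)-C(X)}+\cO(Ls^2)=-\ip{MXS,D}-\tfrac12\ip{D,MDS}+\cO(Ls^2).
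\]
Replacing $MX$ by $V$ changes this by at most $\tau\|S\|_2s\le2\theta Ls^2$. Altogether,
\[
f(\cP(X^+))-f(\cP(X))=q(D)+\cO(Ls^2)\le-\epsilon s/8+\cO(\theta\epsilon s),
\]
and the claim follows for small $\theta$.
\end{proof}

\begin{proposition}\label{prop:final}
Suppose \eqref{eq:inv} holds and $\theta$ is below a suitable absolute constant. Then the final iteration satisfies $\res(X^+)\le\epsilon$, $\res(\cP(X^+))\le\epsilon$ and $\|C(X^+)\|\le\delta$.
\end{proposition}

\begin{proof}
The last bound follows from Lemma \ref{le:feas}. Take $\Xi$ and $\bar E$ from Lemma \ref{le:inner}, and put $\Theta=r^2\sym(V\zz\Xi)$ and $\Lambda=S+\Theta$. Then $\|\Xi\|\le\epsilon/2$ and $\|\Theta\|\le r\epsilon/2$. The identity $U-VS-MDS=\Xi+V\Theta-\bar E$ can be rewritten as
\[
U-MY\Lambda=\Xi-\bar E+(V-MX)\Lambda-MD\Theta .
\]
It follows that
\[
\|U-MY\Lambda\|\le\frac\epsilon2+\theta\epsilon+\tau\Big(2Lr^2+\frac{r\epsilon}2\Big)+\frac{\sigma sr\epsilon}2=\Big(\frac12+\cO(\theta)\Big)\epsilon .
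\]
Let $\hat T\in\{T,T_1\}$, so that $\hat X=Y\hat T$ is $X^+$ or $\cP(X^+)$. We transport the multiplier by congruence, $\hat\Lambda=\hat T^{-1}\Lambda\hat T^{-\top}$. This keeps it symmetric and creates no error proportional to $\|\Lambda\|$:
\[
\nabla f(\hat X)-M\hat X\hat\Lambda=(\nabla f(\hat X)-U)+U(I_p-\hat T^{-\top})+(U-MY\Lambda)\hat T^{-\top}.
\]
By \eqref{eq:T} and $\|U\|_2\le2Lr$, the first two terms have norm $\cO(Ls)=\cO(\theta\epsilon)$, and $\|\hat T^{-1}\|_2\le1+\cO(\theta)$. Hence $\res(\hat X)\le(1/2+\cO(\theta))\epsilon\le\epsilon$.
\end{proof}

\subsection{Global Convergence}\label{sec:global}

We now fix $\theta$ so that both propositions hold, and state the main result. We use the convention $\mu^{-1/2}=\infty$ for $\mu=0$.

\begin{theorem}\label{thm:global}
Let $M$ be any symmetric matrix, let Assumptions \ref{asp:function} and \ref{asp:network} hold, and let $\epsilon,\delta>0$. Define
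\[
R:=\min\big\{\mu^{-1/2},\ \|X^{(0)}\|_2+\Delta/\epsilon\big\},\qquad\bar r:=R+G/L .
\]
Then Algorithm \ref{alg:SDT} returns the same $(\epsilon,\delta)$-stationary point $X_{\mathrm{out}}$ to all agents, and $\res(\cP(X_{\mathrm{out}}))\le\epsilon$. It uses $K$ gradient evaluations per agent and $N$ tracker calls, where
\begin{equation}\label{eq:KN}
K=\cO\Big(1+\frac{L\Delta}{\epsilon^2}+\frac{\sigma\Delta\bar r}{\epsilon}\Big),\qquad
N=\cO\Big(K\Big(1+\sqrt{\frac{\sigma GR}{L}}\Big)\Big).
\end{equation}
In the tree protocol, the number of rounds is at most $2N\diam$ and every $X^{(k)}$ is exactly feasible. In the gossip protocol, if the agents know $\lambda$, $\omega$ and a bound $G_0\ge\max_i\|\nabla f_i(X^{(0)})\|$, the number of rounds is
\begin{equation}\label{eq:gossip}
\cO\Big(\frac{N\log(2dnp\,\omega\sigma\bar r^2)+\ell}{\sqrt{1-\lambda}}\Big),\qquad
\ell:=\log\Big(2+\frac1\delta+\frac{L\bar r}\epsilon+\frac{G_0}{L\bar r}\Big).
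\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:inv} holds at $X^{(0)}$. Descent iterations preserve it, by Lemma \ref{le:feas} and Proposition \ref{prop:descent}. So it holds at the start of every iteration.

Let $r_k,s_k$ be the parameters at $X^{(k)}$. Proposition \ref{prop:descent} and Assumption \ref{asp:function} show that the sum of $s_k$ over the descent iterations is at most $16\Delta/\epsilon$. By Lemma \ref{le:feas}, every iteration therefore starts at a point with $\|X^{(k)}-X^{(0)}\|\le176\Delta/\epsilon$. If $\mu>0$, we also have $\mu\|X^{(k)}\|_2^2\le1+\|C(X^{(k)})\|\le2$. Thus $\|X^{(k)}\|_2=\cO(R)$. Feasibility of $X^{(0)}$ gives $\sigma^{-1/2}\le\|X^{(0)}\|_2\le R$, and so
\begin{equation}\label{eq:rs}
r_k=\cO(\bar r),\qquad 1/s_k=\cO(L/\epsilon+\sigma\bar r).
\end{equation}
Together with $\sum_ks_k\le16\Delta/\epsilon$, this bounds the number of descent iterations and proves the estimate for $K$. Proposition \ref{prop:final} gives the properties of the output.

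An iteration makes at most $m+3$ tracker calls. By Lemma \ref{le:basic},
\[
2\sigma\|S\|_2s/\epsilon\le2\theta\sigma\|X\|_2(G+2Ls)/L\le\sigma G\|X\|_2/L+1 .
\]
Hence $m=\cO(1+\sqrt{\sigma GR/L})$, which proves the estimate for $N$. In the tree protocol $\tilde C=C(Y)$, so \eqref{eq:Cplus} gives exact feasibility.

It remains to count gossip rounds by Lemma \ref{le:track}. By Lemmas \ref{le:inner} and \ref{le:feas}, consecutive arguments of either tracker are $\cO(s)$ apart. The preceding tolerance is $\cO(Ls)$ for $\Grad$ and $\cO(\tau)=\cO(\sigma s)$ for $\Jac$. Except in the first call of each tracker, the agents may therefore use $B=\cO(\omega Ls)$ and $B=\cO(\omega\sigma s)$, respectively. Thus $B/\tau'=\cO(\omega\sigma\bar r^2)$ in all calls but three. For the first call of $\Grad$, the first call of $\Jac$ and the last call of $\Jac$, the ratio $B/\tau'$ is, in this order,
\[
\frac{G_0}{L\bar r}\cdot\frac{\bar r}{s_0},\qquad \cO\Big(\omega\sqrt p\,\sigma\bar r^2\cdot\frac{\bar r}{s_0}\Big),\qquad \cO\Big(\omega\sigma\bar r^2+\frac\omega\delta\Big).
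\]
Since $\bar r/s_0=\cO(L\bar r/\epsilon+\sigma\bar r^2)$ by \eqref{eq:rs}, the bound \eqref{eq:gossip} follows.
\end{proof}

\begin{corollary}\label{cor:rate}
Consider a normalized instance and $\epsilon\in(0,1]$.
\begin{enumerate}
\item For every symmetric $M$, we have $K=\cO(\epsilon^{-2})$ and $N=\cO(\epsilon^{-2}\min\{\kappa^{1/4},\epsilon^{-1/2}\})$.
\item If $M\succ0$, a point with $\max\{\|\grad f(\cP(X))\|,\|C(X)\|\}\le\epsilon$, which is the criterion of \cite{WXL}, is found in
\[
\cO\big((1-\lambda)^{-1/2}\big[\kappa^{9/4}\epsilon^{-2}\log(2dnp\,\omega\kappa)+\log(2+G_0)\big]\big)
\]
gossip rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, insert $1\le R\le\bar r=\cO(\min\{\sqrt\kappa,1/\epsilon\})$ into \eqref{eq:KN}. For the second, run the algorithm with the tolerances $(\epsilon/\kappa,\epsilon)$ and apply Lemma \ref{le:measure} to $\cP(X_{\mathrm{out}})$.
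\end{proof}

\begin{remark}
If the algorithm is run from $X^{(0)}$ with $\epsilon=\delta=2^{-j}$ for $j=1,2,\dots$, every accumulation point of the outputs is feasible and has zero residual. Indeed, $MX$ has full column rank near $\cS$, so $\res$ is continuous there. If $M\succ0$, the outputs are bounded and accumulation points exist.
\end{remark}

\begin{remark}
Suppose $\|X\zz\nabla f(X)\|_2\le\Gamma$ on $\cS$. The proof of Lemma \ref{le:basic} then gives $\|S\|_2\le\Gamma+3Lrs$, so $GR$ may be replaced by $\Gamma$ in \eqref{eq:KN}. For CCA one has $\Gamma=2$ and $L=2\sigma$. Hence $N=\cO(K)$, which is of order $\epsilon^{-2}$ whatever the rank and conditioning of the data.
\end{remark}

\begin{remark}
Any $X$ with $X\zz MX\succ0$ yields the starting point $\cP(X)$ after one summation. For $M\succ0$, this covers every matrix of full column rank. An approximate normalization by gossip is also enough, provided that the first condition in \eqref{eq:inv} holds at $X^{(0)}$. One then replaces $f(X^{(0)})$ by $f(\cP(X^{(0)}))$ in Assumption \ref{asp:function} and in \eqref{eq:inv}.
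\end{remark}

\section{Lower Complexity Bound}\label{sec:lower}

We now show that \eqref{eq:rate} cannot be improved. Since this rate does not depend on $p$, we take $p=1$. The following class of methods is the decentralized form of the one in \cite{CDHS}.

\begin{definition}
An algorithm is zero-respecting if each agent $i$ holds only vectors supported on a set of known coordinates, which starts as the support of $x^{(0)}$ and grows only in two ways. Between rounds, the agent may evaluate $\nabla f_i(x)$ or $M_ix$ at any number of such vectors $x$ and learns the supports of the results. In a round, it learns the coordinates known to its neighbors.
\end{definition}

This class places no limit on the size of messages. It contains both CDADT and SDT.

\subsection{Hard Instance}

The feasible set will be an ellipsoid with one semi-axis of length $R$. A gentle slope pushes every approximately stationary point to a tip of this axis, where the multiplier has order $R$. There the constraint stiffens a family of paths, each of length about $\sqrt R$, and these paths form the links of a chain in the style of \cite{CDHS}. Stretching a chain through a constraint was done for affine constraints in \cite{LLX}. Here we must in addition force a large multiplier while keeping the objective and its gradient bounded. The notation below is independent of Sections \ref{sec:alg} and \ref{sec:conv}.

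Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$, and let $\Phi(t)=20\int_{-\infty}^t\Psi(4-|v|)\,dv$. Then $0\le\Phi\le160$ and $0\le\Phi'\le20$, with $\Phi'=20$ on $[-3,3]$. Put $c_0=20+160\max\Psi'$. Given $R$ and $\gamma>0$ with
\begin{equation}\label{eq:range}
20(c_0+1)\le R\le1/(10\gamma),
\end{equation}
define the positive integers
\[
m=\big\lfloor\sqrt{R/(20(c_0+1))}\big\rfloor,\qquad J=\lfloor(10c_0\gamma)^{-2}\rfloor .
\]
The variable is $x=(u,w,y)$, with $u,w\in\bR$ and $y=(y_1,\dots,y_J)\in(\bR^{3m})^J$. The starting point is $x^{(0)}=(1,0,0)$.

Let $A$ be the Laplacian of the path on $3m$ vertices. Its norm is at most $4$, and its second smallest eigenvalue is $4\sin^2(\pi/(6m))\ge m^{-2}$. We set
\[
Q=\tfrac15A+R^{-1}I,\qquad M=\mathrm{diag}(1,R^{-2},Q,\dots,Q),
\]
so that $R^{-2}I\preceq M\preceq I$. Let $a,b\in\bR^{3m}$ be the unit vectors with entries $m^{-1/2}$ on the first $m$ and on the last $m$ coordinates, respectively. With the convention $b\zz y_0=\gamma$, define
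\[
F(y)=-\gamma^2\sum_{j=1}^J\Psi(b\zz y_{j-1}/\gamma)\,\Phi(a\zz y_j/\gamma).
\]
Then $\nabla_{y_j}F=-\gamma(\alpha_ja+\beta_jb)$, where
\begin{equation}\label{eq:ab}
\alpha_j=\Psi(b\zz y_{j-1}/\gamma)\Phi'(a\zz y_j/\gamma),\qquad
\beta_j=\Psi'(b\zz y_j/\gamma)\Phi(a\zz y_{j+1}/\gamma)\ \ (j<J),\qquad\beta_J=0 .
\end{equation}
These coefficients are nonnegative and $\alpha_j+\beta_j\le c_0$. By the choice of $J$, we have $-1\le F\le0$ and $\|\nabla F\|\le1/10$. The summands of $F$ depend on disjoint sets of coordinates, so $\|\nabla^2F\|_2=\cO(1)$. Finally, let
\begin{align*}
\phi(w)&=\int_0^w\big(R^{-1}+(1-R^{-1})\Psi(|v|-R+3)\big)\Psi(R+2-|v|)\,dv,\\
\chi(w)&=\Psi(w-R+2)-\Psi(-w-R+2),\\
g(x)&=-\phi(w)+\chi(w)F(y).
\end{align*}
The functions $\phi$ and $\chi$ are odd and nondecreasing, with $|\phi|\le6$ and $|\chi|\le1$. They satisfy
\begin{equation}\label{eq:gate}
\phi'\ge\max\{1/R,\chi\}\ \text{ on }[0,R+1],\qquad \phi'=\chi=1\ \text{ on }[R-1,R+1].
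\end{equation}
Their first two derivatives are bounded independently of $R$. Hence an absolute constant $c_1\ge1$ bounds $2|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|_2$ everywhere.

\subsection{Location of Stationary Points}

The next lemma shows that every approximately stationary point reaches the end of the chain.

\begin{lemma}\label{le:hard}
If $|x\zz Mx-1|\le\gamma$ and $\|\nabla g(x)+\nu Mx\|\le\gamma$ for some $\nu\in\bR$, then $b\zz y_J\ge\gamma$.
\end{lemma}

\begin{proof}
Since $g$ is odd in $w$, the hypotheses are invariant under $(w,\nu)\mapsto(-w,-\nu)$. We may thus assume $w\ge0$. Then $w\le R\sqrt{1+\gamma}\le R+1$.

We first locate $w$ and $\nu$. By \eqref{eq:range} and \eqref{eq:gate}, $\gamma\le\phi'(w)/10$. Also $\partial_wg\le-\phi'(w)$, because $\chi'\ge0$ and $F\le0$. The $w$-component of the residual therefore gives $\nu w/R^2\ge0.9\,\phi'(w)$, and hence $\nu\ge R\phi'(w)/2>0$. Let $x'=(u,y)$, and let $M'\succeq R^{-1}I$ be the corresponding block of $M$. The remaining components give
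\[
\nu\|M'x'\|\le\gamma+\chi(w)\|\nabla F(y)\|\le\phi'(w)/5 .
\]
Thus $\|M'x'\|\le2/(5R)$ and $\ip{x',M'x'}\le R\|M'x'\|^2\le4/(25R)$. It follows that
\[
w^2/R^2\ge1-\gamma-4/(25R)\ge1-1/R ,
\]
so $w\ge R-1$. Now $\phi'(w)=\chi(w)=1$ and $\chi'(w)=0$. Therefore $|\nu w/R^2-1|\le\gamma$, which implies $\nu/R\in[1/2,2]$.

We next prove $b\zz y_j\ge\gamma$ by induction on $j$, the case $j=0$ being our convention. The vector $z=y_j/\gamma$ satisfies
\begin{equation}\label{eq:block}
\|\nu Qz-\alpha_ja-\beta_jb\|\le1 .
\end{equation}
Write $z=\zeta\mathbf 1/\sqrt m+z^\perp$ with $z^\perp\perp\mathbf 1$. The subspace $\mathbf 1^\perp$ is invariant under $Q$, and $Q\succeq I/(5m^2)$ on it. So \eqref{eq:block} gives
\[
\|z^\perp\|\le5m^2(c_0+1)/\nu\le1/2 .
\]
Hence both $a\zz z$ and $b\zz z$ are within $1/2$ of $\zeta$. Taking the inner product of the vector in \eqref{eq:block} with $\mathbf 1/\sqrt m$, whose norm is $\sqrt3$, yields
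\[
3(\nu/R)\,\zeta\ge\alpha_j+\beta_j-\sqrt3 .
\]
In particular $\zeta\ge-2$. Suppose that $b\zz z<1$. Then $\zeta<3/2$ and $a\zz z\in[-5/2,2]$. By the induction hypothesis and \eqref{eq:ab}, $\alpha_j=20$. The last display then gives $9\ge20-\sqrt3$, which is false. Thus $b\zz z\ge1$.
\end{proof}

\subsection{Optimality}

It remains to distribute the instance. We split the chain between two distant agents, as in \cite{SBBLM,LD}, but do so inside the constraint.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0,\kappa_0>0$ with the following property. For every connected network with $d\ge2$, every $\kappa\in[\kappa_0,\infty]$ and every $\epsilon\in(0,\epsilon_0]$, there is a normalized instance of \eqref{opt:main} with $p=\omega=1$, $M_i\succeq0$ and $\kappa^{-1}I\preceq M\preceq I$, on which every zero-respecting algorithm needs at least $c\,\epsilon^{-2}$ gradient evaluations at one agent and at least
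\[
c\,\diam\,\epsilon^{-2}\min\{\kappa^{1/4},\epsilon^{-1/2}\}
\]
rounds to find an $\epsilon$-stationary point.
\end{theorem}

\begin{proof}
Take $\gamma=c_1\epsilon$, $R=\min\{\sqrt\kappa,1/(10\gamma)\}$ and $f=g/c_1$. Condition \eqref{eq:range} holds for suitable $\epsilon_0$ and $\kappa_0$, and the instance is normalized. By Lemma \ref{le:hard}, every $\epsilon$-stationary point has $b\zz y_J\ne0$.

Give $u$ and $w$ level $0$, and give the $i$-th coordinate of $y_j$ the level
\[
(j-1)(m+1)+\min\{\max\{i-m,0\},\,m+1\}.
\]
Let $\cE_l$ be the span of the coordinates of level at most $l$. The last $m$ coordinates of $y_{j-1}$ and the first $m$ coordinates of $y_j$ share one level. Since $\Psi(0)=\Psi'(0)=0$, formula \eqref{eq:ab} shows that $\nabla f$ maps every $\cE_l$ into itself.

The matrix $M$ is a positive diagonal matrix plus one term $\frac15(e_i-e_{i+1})(e_i-e_{i+1})\zz$ for each edge of the $J$ paths. Each edge joins equal or consecutive levels. Number the agents so that agents $1$ and $2$ are at distance $\diam$. Let $M_2$ be the sum of the terms whose edge joins an odd level $l$ to level $l+1$. Put $M_1=M-M_2$ and $f_1=f$, and let all other local data be zero. Then $0\preceq M_i\preceq I$ for all $i$. For odd $l$, the local operations of all agents except agent $2$ preserve $\cE_l$. For even $l$, those of all agents except agent $1$ do.

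Let $t_l$ be the number of rounds completed when some agent first knows a coordinate of level at least $l$. Suppose $l$ is odd. Only agent $1$ can leave $\cE_{l-1}$ by local operations, so agent $2$ stays in $\cE_{l-1}$ until $t_l+\diam$ rounds are completed. Only agent $2$ can leave $\cE_l$ by local operations, so $t_{l+1}\ge t_l+\diam$. For even $l\ge2$, the same holds with the two agents exchanged. The coordinates entering $b\zz y_J$ have level $J(m+1)$. Reaching them takes at least
\[
(J(m+1)-1)\,\diam\ge Jm\,\diam
\]
rounds. Since $J=\Omega(\epsilon^{-2})$ and $m=\Omega(\sqrt R)$, this is the claimed bound.

Finally, no $M_i$ couples different blocks. If $y_j=\dots=y_J=0$, then $\nabla f$ vanishes on the blocks $j+1,\dots,J$. So agent $1$ must evaluate at least $J$ gradients.
\end{proof}

With the tree protocol, Corollary \ref{cor:rate} matches both bounds of Theorem \ref{thm:lower} up to absolute constants on every network. If $\mathtt G$ is a path and $W$ is the identity minus one third of its Laplacian, then $\diam\asymp(1-\lambda)^{-1/2}$. Hence the gossip bound \eqref{eq:gossip} is optimal in the worst case up to its logarithmic terms.

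\section{Conclusion}\label{sec:end}

Optimization with decentralized generalized orthogonality constraints does not require a positive definite constraint matrix. For normalized instances, the optimal number of rounds among zero-respecting methods is of order $\diam\,\epsilon^{-2}\min\{\kappa^{1/4},\epsilon^{-1/2}\}$. SDT attains it with $\cO(\epsilon^{-2})$ gradient evaluations and without knowing $\kappa$. In the worst case, singular and indefinite matrices are no harder than positive definite ones of condition number $\epsilon^{-2}$.

Our results are theoretical, and several questions remain. Unlike CDADT, SDT has an inner loop and several gossip rounds per tracker call, and we do not know whether a single-loop method attains the same rate. We also have not proved an analogue of the full-sequence convergence obtained in \cite{WXL} under the Kurdyka--{\L}ojasiewicz property. Our lower bound concerns the KKT residual, so the best power of $\kappa$ for the $M^{-1}$-weighted gradient of \cite{WXL} is still open.

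\end{document}
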